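# Policy-Aware Factorial Experiments Without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank tensor model lets a platform search the $d^m$ combinations of $m$ factors while testing few of them. Existing guarantees rely on incoherence, which fails when a few levels matter much more than the rest. We determine the traffic needed for arbitrary factor subspaces. Let $\mu_k(t)$ be the largest ratio, over latent features of factor $k$, of the top squared loading to the mean of the top $t$ squared loadings. For fixed order and rank, and up to logarithmic factors, the minimax simple regret with $N$ users and noise level $\sigma$ is
$$
\sigma\min\{1,\sqrt{\Gamma/N}\},\qquad \Gamma=\max_{1\le t\le d}\ \frac dt\prod_{k=1}^m\mu_k(t).
$$
One polynomial-time design attains this rate for all subspaces at once. It knows neither the subspaces nor the rank, and it needs no condition on singular values. We also prove matching gap-dependent bounds. Designs that begin by screening out levels can be polynomially worse: with power-law loadings, they can need a budget of order $d^{2-1/m}$ where order $d$ is enough.

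**Keywords:** factorial experiments; adaptive experimentation; low-rank tensors; coherence; simple regret

## 1. Introduction

Classical factorial designs were built for factors with a handful of levels (Fisher 1935). On a digital platform, one factor can be an entire product category or a library of messages. The combinations then far outnumber the users, and the purpose of the experiment is to select one combination for launch.

Wen, Chen, Sun and Zhang (2026), henceforth WCSZ, model the mean outcomes as a low-rank tensor. Their design samples uniformly, completes the tensor and discards the weaker half of each factor's levels. After several rounds it compares the survivors directly. Their analysis assumes bounded incoherence, a bounded condition number and a strong signal, and it requires the completion guarantee to persist on every surviving sub-tensor. Their completion step calls for a budget above $d^{m/2}$.

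Incoherence says that no level loads much more heavily on a latent feature than a typical level does. Firms often experiment in order to find such levels. Returns to ideas can be fat-tailed (Azevedo et al. 2020). In the bundling data of WCSZ, a nearly random choice loses more than 90% of the best bundle's value.

The assumption cannot simply be deleted, because a tensor with one nonzero entry has rank one and requires exhaustive search. Many catalogs lie between these extremes, which leads to our question:

*How much traffic does a low-rank factorial experiment need when its loadings are arbitrary, and can one design achieve that budget without knowing them?*

The paper makes four contributions.

First, we identify the quantity that replaces incoherence. It is the number $\Gamma$ above, which ranges from $d$ to $d^m$. Rank, coherence and singular values do not determine it.

Second, we give a design that attains regret $\sigma\sqrt{\Gamma/N}$ up to a factor polynomial in the rank and in logarithms. It collects levels that reveal the latent structure and uses them as controls for measuring the others.

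Third, we prove a matching lower bound for every choice of factor subspaces. It holds even when the planner knows the entire tensor except for the labels of the levels. The hard tensor has rank one.

Fourth, we quantify the value of elimination. We determine the optimal budget for each profile of gaps between levels. We also show that eliminating levels after a non-adaptive first round can raise the budget by a power of $d$.

### 1.1 Relationship to Closely Related Literature

It is known that designed sampling can avoid the $d^{m/2}$ requirement. Krishnamurthy and Singh (2013) complete noiseless tensors adaptively when all modes but one are incoherent. Zhang (2019) reconstructs a tensor from a small core and fibers through it, with error depending on how well that core represents the tensor. Our prediction step is a reconstruction of this cross type. The difficulty here is to find a good core under noise when informative levels may be rare.

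Other work uses side information, such as exact or approximate leverage scores (Chen et al. 2015; arXiv:2612.47139) or estimated subspaces (Li and Ng 2026). Closest to our aim, Stojanovic, Jedra and Proutiere (2024) estimate leverage scores first. They obtain entrywise matrix bounds in terms of spikiness and the condition number. Guarantees for low-rank bandits also depend on a few summaries of the loadings (Katariya et al. 2017; Jedra et al. 2024). Section 5 gives two families that agree in coherence, spikiness and spectrum but need polynomially different budgets. We know of no earlier matching bounds for arbitrary subspaces, even for matrices.

We borrow several tools. Choosing rows to increase a determinant is the maximal-volume principle (Goreinov and Tyrtyshnikov 2001), and the regularized determinant serves as a potential in Cohen, Musco and Pachocki (2016). Trading the number of candidates against their precision follows Jamieson, Haas and Recht (2016). Our lower bound adapts the arm-swapping idea of Simchowitz, Jamieson and Recht (2017). Halving by marginal contributions, and the argument that it retains a good combination, are due to WCSZ.

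## 2. Our Solution: Promote and Then Halve

### 2.1 Sampling Model and Decision Objective

There are $m\ge2$ factors with $d\ge2$ levels each. As in WCSZ, $d$ is a power of two. A combination $x\in[d]^m$ has mean outcome $T(x)$. A design assigns users $j=1,\dots,N$ to combinations $x_j$, sequentially and possibly at random. It observes $Y_j=T(x_j)+\xi_j$ and finally recommends $\hat x$.

Level $i$ of factor $k$ may carry a known cost $\gamma_k(i)$, such as the face value of a coupon. The payoff and the simple regret are
$$
V(x)=T(x)-\sum_k\gamma_k(x_k),\qquad \mathrm{SReg}_N=\mathbb E\big[\max_xV(x)-V(\hat x)\big].
$$
Zero costs give the model of WCSZ.

The *factor level marginal contribution* (FLMC) of level $i$ in factor $k$ is $\max\{V(x):x_k=i\}$. The gap $\Delta_t$ is the minimum, over factors, of the difference between the largest and the $t$-th largest FLMC.

### 2.2 From Coherence to the Coherence Profile

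In the Tucker model, $T\in\mathcal U_1\otimes\cdots\otimes\mathcal U_m$ for nonzero subspaces $\mathcal U_k\subseteq\mathbb R^d$. A vector $f\in\mathcal U_k$ lists the loadings of the levels on one latent feature.

Let $\|f\|_{(t)}$ be the root mean square of the $t$ largest values of $|f|$. This norm is familiar from interpolation between $\ell_2$ and $\ell_\infty$ (Holmstedt 1970). Define the *coherence profile*
$$
\mu_k(t)=\max_{0\ne f\in\mathcal U_k}\frac{\|f\|_\infty^2}{\|f\|_{(t)}^2},\qquad t=1,\dots,d.
$$
Ordinary coherence records only the endpoint. If $U_k$ is an orthonormal basis of $\mathcal U_k$, then $\mu_k(d)=d\|U_k\|_{2,\infty}^2$, which is at most $\mu_0r$ in the notation of WCSZ.

For a shortlist size $s\in\{2,4,\dots,d\}$, define
$$
\Gamma(s)=\max_{u\in\{1,\dots,s\}}\ \frac su\prod_{k=1}^m\min\{u,\ \mu_k(ud/s)\}. \tag{1}
$$
This will be the cost of choosing among $s$ levels per factor when all $d$ levels remain available for testing.

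**Lemma 1.** *Let $\bar\mu=\max_k\mu_k(d)$.*

1. *We have $\mu_k(1)=1$. The profile $\mu_k(t)$ is nondecreasing and $\mu_k(t)/t$ is nonincreasing. In particular, $\Gamma(d)=\Gamma$.*
2. *We have $s\le\Gamma(s)\le\min\{s^m,\ s\bar\mu^{m-1}\}$.*
3. *For $s<d$, we have $\Gamma(s)\le\Gamma(2s)\le2^{m+1}\Gamma(s)$.*

An informal rank-one calculation explains $\Gamma$. Suppose that the largest entry is $\beta$ and that we hold a typical top-$t$ level of every factor. Entries formed from such levels have squared size about $\beta^2/\prod_k\mu_k(t)$. Testing one new level against them therefore takes about $(\sigma/\beta)^2\prod_k\mu_k(t)$ users. About $d/t$ random levels must be tried before a better one appears. Thus $(\sigma/\beta)^2\Gamma$ is the cost of the most expensive step on the way to the top.

## 3. Algorithm

### 3.1 Anchors and their gain

The design keeps a list $I_k$ of *anchor* levels for each factor, with repetitions allowed. Let $X$ be the table of values of $T$ on $I_1\times\cdots\times I_m$. Its mode-$k$ unfolding $X_{(k)}$ has one row for each anchor of factor $k$. Let $y_k(i)$ be the row that level $i$ would add to this matrix, written as a column vector.

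For a candidate combination $x$, let $X^x$ be the table obtained by appending $x_k$ to $I_k$ for every $k$. At scale $\lambda>0$, define the potential and the *gain* by
$$
\Psi_\lambda(X)=\sum_{k=1}^m\log\det\big(I+X_{(k)}X_{(k)}^\top/\lambda\big),
\qquad g_\lambda(x)=\Psi_\lambda(X^x)-\Psi_\lambda(X).
$$
The empty table has potential zero. A candidate with large gain shows a new latent direction, or a known direction at greater strength. We promote its levels to anchors, whatever its payoff.

Given a failure probability $\delta\in(0,1]$, put
$$
\ell=\log(4Nd/\delta),\qquad \mathcal S=\{\sigma^22^{-j}:0\le j\le\lceil\log_2N\rceil\}.
$$

### 3.2 Two-stage prediction and halving

**Algorithm 1 (Promote and predict).** The inputs are a budget $n\le N$ and shortlists $A_1,\dots,A_m$ of size $s$. Let $\nu_k$ be the equal mixture of the uniform laws on $[d]$ and on $A_k$, and let $\nu=\bigotimes_k\nu_k$. Start with empty anchor lists.

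*Stage I.* In epoch $q=1,2,\dots$, each list holds $q-1$ anchors.

1. For each $\lambda\in\mathcal S$, set
$$
b=\big\lceil128m^2q^{m+2}\ell\sigma^2/\lambda\big\rceil,\qquad K=\big\lfloor n/(4q^{m+2}|\mathcal S|\,b)\big\rfloor .
$$
Draw $K$ independent candidates from $\nu$. For each candidate $x$, estimate every cell of $X^x$ from $b$ new users. Compute $g_\lambda(x)$ from this estimated table.
2. If some estimated gain is at least $3/4$, promote one such candidate and begin the next epoch. Otherwise go to Stage II.

*Stage II.* Set $b'=\lfloor n/(4msq^m)\rfloor$. If $q=1$ or $b'=0$, return $\hat T=0$. Otherwise estimate every cell of $X$, and of $y_k(i)$ for all $k$ and $i\in A_k$, from $b'$ new users. For $x\in\prod_kA_k$, return
$$
\hat T(x)=\Big\langle\hat X,\ \bigotimes_k\hat c_k(x_k)\Big\rangle,\qquad
\hat c_k(i)\in\operatorname*{arg\,min}_{\|c\|_2\le2}\big\|\hat y_k(i)-\hat X_{(k)}^\top c\big\|_2 .
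$$

**Algorithm 2 (Halving).** Start with $A_k=[d]$. For $s=d,d/2,\dots,2$:

1. Run Algorithm 1 with $n=N/\log_2d$, and subtract the costs from $\hat T$ to obtain $\hat V$.
2. Compute the FLMCs of $\hat V$ on $\prod_kA_k$ and keep the best $s/2$ levels of each factor. Break ties so that one fixed maximizer of $\hat V$ survives.

Recommend the remaining combination.

Stage I uses at most $\sum_qn/(4q^2)<n/2$ users, and it ends because $K=0$ for large $q$. Stage II measures at most $2msq^m$ cells and uses at most $n/2$ users. The total budget is therefore respected.

For fixed $m$, the computation is polynomial in $N$ and $d$. It consists of determinants, least squares over a ball, and enumeration of the shortlisted combinations.

Eliminated levels can still be drawn from $\nu_k$ and serve as anchors. This matters because a sub-tensor of an incoherent tensor can have a single nonzero entry.

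## 4. Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Low rank).** Each $\mathcal U_k$ has dimension at most $r$.

**Assumption 2 (Outcome scale).** We have $\|T\|_\infty\le\sigma$. Given the past and $x_j$, the noise $\xi_j$ is centered and $\sigma^2$-sub-Gaussian.

Outcomes in $[0,1]$ satisfy Assumption 2 with $\sigma=1$. All lower bounds use independent $\mathcal N(0,\sigma^2)$ noise.

Our benchmark is a planner who is told the subspaces $\mathcal U=(\mathcal U_1,\dots,\mathcal U_m)$, except for the labels of the levels and a factor of two in their strength. Formally, $\mathcal C(\mathcal U)$ consists of the tensors with $\|T\|_\infty\le\sigma$ of the form
$$
T(x)=T_0\big(\pi_1(x_1),\dots,\pi_m(x_m)\big)\prod_k\alpha_k(x_k).
$$
Here $T_0\in\bigotimes_k\mathcal U_k$, each $\pi_k$ is a permutation, and $\alpha_k(i)\in[1/2,1]$. Algorithm 2 receives none of this information.

Below, $c_m$ and $C_m$ are positive constants that depend only on $m$, and
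$$
\Lambda=C_m\,r^{4m+4}\,\ell^{6m+15}.
$$

### 4.2 Simple regret guarantees

#### 4.2.1 Gap-Independent Performance

**Theorem 1 (Minimax regret for every choice of subspaces).** *Let costs be zero, and fix any $\mathcal U$ and $N\ge1$.*

*(a) For every $T\in\mathcal C(\mathcal U)$, Algorithm 2 with $\delta=1/N$ satisfies*
$$
\mathrm{SReg}_N\le3\sigma\sqrt{\Lambda\Gamma/N}.
$$

*(b) There is a rank-one tensor in $\mathcal C(\mathcal U)$ such that every design, on some relabeling of that tensor, has*
$$
\mathrm{SReg}_N\ge c_m\,\sigma\min\{1,\sqrt{\Gamma/N}\}.
$$

The proof is in Sections EC.3 and EC.4.

Up to the factor $\Lambda$, no core tensor is harder than the hardest rank-one interaction, and being told the subspaces in this sense does not reduce the minimax budget. When $\mu_0$ and $r$ are bounded, Lemma 1 gives $\Gamma=O(d)$. The rate $\sigma\sqrt{d/N}$ sought by WCSZ then holds, up to logarithms, at every budget and without signal-strength or round-wise assumptions.

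The same rate governs prediction of all $d^m$ entries in the maximum norm. Proposition 1 below gives the upper bound. The lower bound follows from part (b), since maximizing an estimate incurs regret at most twice its maximum error.

#### 4.2.2 Gap-Dependent Performance

For $\varepsilon\ge0$, define
$$
H(\varepsilon)=\max_{s\in\{2,4,\dots,d\}}\frac{\Gamma(s)}{\max\{\Delta_s,\varepsilon\}^2}.
$$

**Theorem 2 (Optimal budget for every gap profile).** *Fix any $\mathcal U$.*

*(a) Let $T\in\mathcal C(\mathcal U)$, with any known costs. If $N\ge\Lambda\sigma^2H(\varepsilon)$, then Algorithm 2 returns an $\varepsilon$-optimal combination with probability at least $1-\delta$.*

*(b) Let $0<D_2\le\cdots\le D_d\le\sigma/4$, and suppose that $N\le c_m\sigma^2\max_s\Gamma(s)/D_s^2$. For every design, there are $T\in\mathcal C(\mathcal U)$ and known costs, with $\Delta_t\ge D_t$ for all $t\ge2$, on which it misses the best combination with probability at least $1/3$.*

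The proof is in Sections EC.3 and EC.4.

WCSZ use hardness measures of the form $\max_tt/\Delta_t^2$ for their tensor stage and $\max_tt^m/\Delta_t^2$ for their vector stage. By Lemma 1, these correspond to the two extreme values of $\Gamma(s)$. The coherence profile determines where between them a problem lies.

#### 4.2.3 The Cost of Screening First

Call a design *screen-first* if it chooses a first batch without seeing outcomes, then keeps at most half of the levels of each factor, and eventually recommends a combination of kept levels. Its later sampling is unrestricted. This class contains every one-shot design. It also contains the two-stage algorithm of WCSZ with any completion method.

**Theorem 3.** *Let costs be zero, fix any $\mathcal U$, and put*
$$
\Gamma_{\rm screen}=d\,\max_k\prod_{l\ne k}\mu_l(d).
$$
*Every screen-first design has $\mathrm{SReg}_N\ge\frac{\sigma}{48}\min\{1,\sqrt{\Gamma_{\rm screen}/N}\}$ on some $T\in\mathcal C(\mathcal U)$.*

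The proof is in Section EC.5.

## 5. Illustration: Bundling with Skewed Popularity

### 5.1 Four catalogs

Suppose that a bundle's value is proportional to the product of its items' popularities, so that each $\mathcal U_k$ is spanned by one vector. For fixed $0<a<1/2$, direct summation gives the following orders.

| Popularity of item $i$ | $\mu_k(t)$ | $\Gamma$ | $\Gamma_{\rm screen}$ |
|---|---|---|---|
| Constant | $1$ | $d$ | $d$ |
| Power law $i^{-a}$ | $t^{2a}$ | $\max\{d,d^{2am}\}$ | $d^{1+2a(m-1)}$ |
| $1$ for one item, $d^{-a}$ for the rest | $\min\{t,d^{2a}\}$ | $d^{1+2a(m-1)}$ | $d^{1+2a(m-1)}$ |
| $1$ for one item, $0$ for the rest | $t$ | $d^m$ | $d^m$ |

The second row also holds at any fixed rank when the features follow power laws on disjoint groups of items of equal size.

The two middle rows have the same rank, coherence, spikiness and singular values, up to constants. At $a=1/(2m)$, their optimal budgets scale as $d$ and $d^{2-1/m}$. Under the power law, moderately popular items are easy to find, and they make the more popular items easier to detect. A screen-first design must discard levels before it can use this effect. For three-item bundles, it needs order $d^{5/3}$ where order $d$ is enough, up to logarithms.

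### 5.2 Implementation and scope

The results suggest keeping two separate lists: candidates for launch, and controls against which candidates are measured. A level that will never be launched can be a valuable control.

Our bounds match for fixed $m$ and $r$. The overhead $\Lambda$ is large and has not been optimized, and we report no field test. The analysis assumes exact low rank. Optimality is minimax within each class $\mathcal C(\mathcal U)$, so an individual tensor can be easier than its class.

# Electronic Companion: Proofs

Throughout, $C$ and $c$ depend only on $m$ and may change between lines.

## EC.1 Proof of Lemma 1

As $t$ grows, the mean of the $t$ largest squares cannot increase and their sum cannot decrease. This gives the monotonicity claims. Hence $\mu_k(t)\le t$, and $\Gamma(d)=\Gamma$.

For part 2, the term $u=1$ in (1) equals $s$. Bounding every minimum by $u$ gives $s^m$. Bounding one by $u$ and the others by $\bar\mu$ gives $s\bar\mu^{m-1}$.

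For part 3, term $2u$ of $\Gamma(2s)$ is at least term $u$ of $\Gamma(s)$. Conversely, term $\lceil u/2\rceil$ of $\Gamma(s)$ is at least $2^{-m-1}$ times term $u$ of $\Gamma(2s)$. ∎

## EC.2 The Prediction Guarantee

Relabeling leaves a profile unchanged, and rescaling levels by numbers in $[1/2,1]$ raises it by a factor of at most four. For the upper bounds we may therefore assume that $T\in\bigotimes_k\mathcal U_k$.

**Proposition 1.** *With probability at least $1-\delta$, every call to Algorithm 1 made by Algorithm 2 satisfies*
$$
\max_{x\in\prod_kA_k}|\hat T(x)-T(x)|^2\le C\,r^{4m+4}\ell^{6m+12}\,\frac{\sigma^2\Gamma(s)}{n}.
$$

*Proof outline.* Lemma 2 converts an average residual into a bound on every shortlisted entry, at the price $\Gamma(s)$. Lemma 3 bounds a candidate's residual when its gain is small. Lemma 4 shows that Stage I ends with a small average residual.

Fix the anchor lists, and choose the noiseless coefficients
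$$
c_k(i)\in\operatorname*{arg\,min}_{\|c\|_2\le2}\|y_k(i)-X_{(k)}^\top c\|_2,\qquad i\in[d].
$$
For $f\in\mathbb R^d$, let $f|_{I_k}$ be its vector of anchor values, and put $(P_kf)(i)=\langle c_k(i),f|_{I_k}\rangle$. With no anchors, $P_k=0$. We also let $P_k$ act on tensors along mode $k$. The noiseless prediction is
$$
\bar T(x)=(P_1\cdots P_mT)(x)=\Big\langle X,\bigotimes_kc_k(x_k)\Big\rangle .
$$

Write $I_l^x$ for the list $I_l$ with $x_l$ appended. Define
$$
\rho_k(x)=\sum_{z\in\prod_{l\ne k}I_l^x}(T-P_kT)(x_k,z)^2,\qquad
R=\sum_k\mathbb E_{x\sim\nu}\,\rho_k(x).
$$
Sums over lists count repetitions.

**Lemma 2 (From an average residual to every entry).** *For any anchor lists,*
$$
\max_{x\in\prod_kA_k}|T(x)-\bar T(x)|^2\le C\,r^m\,\Gamma(s)\,R.
$$

*Proof.* On $\mathcal U_k$, consider the quadratic forms
$$
M_k(f)=\|f|_{I_k}\|_2^2+\|f\|_{L^2(\nu_k)}^2,\qquad F_k(f)=\|f-P_kf\|_{L^2(\nu_k)}^2.
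$$
The first is positive definite. Choose a basis $(f_{k,j})_j$ that is orthonormal for $M_k$ and orthogonal for $F_k$. Each basis vector has $\|P_kf_{k,j}\|_\infty\le2$, so $F_k(f_{k,j})\le9$.

Expand $T=\sum_{\mathbf j}G_{\mathbf j}\bigotimes_kf_{k,j_k}$, and put $\theta_{\mathbf j}=\sum_kF_k(f_{k,j_k})\le9m$. The coordinates of $x\sim\nu$ are independent. Therefore $\mathbb E\rho_k(x)$ is the value at $T$ of the tensor product of $F_k$ with the forms $M_l$, $l\ne k$. All cross terms vanish, and
$$
R=\sum_{\mathbf j}G_{\mathbf j}^2\,\theta_{\mathbf j}. \tag{2}
$$

Fix $\mathbf j$, and abbreviate $f_k=f_{k,j_k}$ and $\theta=\theta_{\mathbf j}$. We claim that, on $\prod_kA_k$,
$$
\Big|\prod_kf_k(x_k)-\prod_k(P_kf_k)(x_k)\Big|^2\le C\,\Gamma(s)\,\theta. \tag{3}
$$
The two components of $\nu_k$ give
$$
\|f_k-P_kf_k\|_2^2\le2d\theta,\qquad \max_{i\in A_k}|(f_k-P_kf_k)(i)|^2\le2s\theta. \tag{4}
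$$

*Case 1: $s\theta\le1$.* Both $f_k$ and $P_kf_k$ are bounded by $4$ on $A_k$. Replacing one factor at a time and using (4) bounds the left side of (3) by $Cs\theta$. This suffices because $s\le\Gamma(s)$.

*Case 2: $s\theta>1$.* Put $u=\min\{s,\lfloor s\theta\rfloor\}$ and $t=ud/s$. Then $1\le u\le s\theta\le9mu$. By (4) and the triangle inequality,
$$
\|f_k\|_{(t)}\le2+\sqrt{2d\theta/t}\le C,\qquad \max_{A_k}|f_k|\le2+\sqrt{2s\theta}\le C\sqrt u .
$$
The first bound gives $\|f_k\|_\infty^2\le C\mu_k(t)$. Hence, on $\prod_kA_k$,
$$
\prod_kf_k(x_k)^2\le C\prod_k\min\{u,\mu_k(t)\}\le C\,\Gamma(s)\frac us\le C\,\Gamma(s)\,\theta .
$$
Also, $\prod_k(P_kf_k)(x_k)^2\le4^m\le4^m\Gamma(s)\theta$. This proves (3).

There are at most $r^m$ indices $\mathbf j$. The lemma follows from (2), (3) and the Cauchy–Schwarz inequality. ∎

**Lemma 3 (Small gain implies small residual).** *If $g_\lambda(x)<1$, then $\rho_k(x)\le20\lambda$ for every $k$.*

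*Proof.* Write $\psi(B)=\log\det(I+BB^\top/\lambda)$. Appending rows or columns never decreases $\psi$.

Let $B_0=X_{(k)}$. Obtain $B_1$ by appending the row $y=y_k(x_k)$, and obtain $B_2=X^x_{(k)}$ by appending the remaining columns. Every mode contributes a nonnegative amount to the gain. Thus $\psi(B_1)-\psi(B_0)$ and $\psi(B_2)-\psi(B_1)$ both lie in $[0,1)$.

The determinant lemma and the ridge regression identity give
$$
\min_c\Big\{\|c\|_2^2+\frac{\|y-B_0^\top c\|_2^2}{\lambda}\Big\}
=y^\top(B_0^\top B_0+\lambda I)^{-1}y=e^{\psi(B_1)-\psi(B_0)}-1<2 .
$$
The minimizer has norm below $2$, so it is feasible in the definition of $c_k(x_k)$. Hence $v=(-c_k(x_k),1)$ satisfies $\|B_1^\top v\|_2^2\le2\lambda$ and $\|v\|_2^2\le5$.

Next, $\lambda I+B_2B_2^\top\succeq\lambda I+B_1B_1^\top$, and the ratio of their determinants is below $e$. All relative eigenvalues therefore lie in $[1,e]$. It follows that
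$$
\rho_k(x)=\|B_2^\top v\|_2^2\le e\big(\lambda\|v\|_2^2+\|B_1^\top v\|_2^2\big)\le7e\lambda\le20\lambda. \qquad∎
$$

Let $\mathcal E$ be the event that the following hold throughout Algorithm 2.

- Every mean of $b$ new observations is within $\sigma\sqrt{2\ell/b}$ of its target, and likewise for $b'$.
- Whenever $K\ge1$ and $\nu\{g_\lambda\ge1\}>\ell/K$, one of the $K$ candidates has $g_\lambda\ge1$.

There are at most $N$ requirements of each kind. Given the past, each fails with probability at most $2e^{-\ell}$ or $e^{-\ell}$, respectively. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma 4 (End of Stage I).** *On $\mathcal E$, the last epoch $q$ and its anchors satisfy*
$$
q\le Cr\ell^2,\qquad R\le Cq^{3m+4}\ell^4\sigma^2/n.
$$

*Proof.* The function $z\mapsto\log(1+z^2/\lambda)$ is $\lambda^{-1/2}$-Lipschitz. In epoch $q$, an unfolding has at most $q$ singular values. Its estimation error has Frobenius norm at most $q^{m/2}\sigma\sqrt{2\ell/b}$. By Weyl's inequality, each estimated gain has error at most
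$$
2m\,q^{1+m/2}\,\sigma\sqrt{2\ell/(b\lambda)}\le1/4.
$$
Thus a promoted candidate has true gain at least $1/2$ at some scale. Also, any tested candidate with true gain at least $1$ causes a promotion.

Each promotion therefore raises $\sum_{\lambda\in\mathcal S}\Psi_\lambda(X)$ by at least $1/2$. The anchor table has at most $N$ cells, because all of them have been measured. Its unfoldings have rank at most $r$ and squared singular values at most $N\sigma^2$. Since $\min\mathcal S\ge\sigma^2/(2N)$,
$$
(q-1)/2\le|\mathcal S|\,mr\log(1+2N^2)\le Cr\ell^2 .
$$

The last epoch makes no promotion. For every $\lambda\in\mathcal S$, including scales with $K=0$, this gives
$$
\nu\{g_\lambda\ge1\}\le\frac{2\ell}{K+1}\le\frac\zeta\lambda,\qquad \zeta=Cq^{2m+4}\ell^3\sigma^2/n. \tag{5}
$$

We always have $\rho_k(x)\le5q^m\sigma^2$. If $g_{\sigma^2}(x)<1$, apply Lemma 3 at the smallest $\lambda\in\mathcal S$ with $g_\lambda(x)<1$. Either $\lambda=\min\mathcal S\le\sigma^2/N$, or $g_{\lambda/2}(x)\ge1$. Therefore
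$$
\rho_k(x)\le\frac{20\sigma^2}{N}+40\sum_{\lambda\in\mathcal S}\lambda\,\mathbf 1\{g_\lambda(x)\ge1\}+5q^m\sigma^2\,\mathbf 1\{g_{\sigma^2}(x)\ge1\}.
$$
Taking expectations and using (5) gives $R\le C(\ell+q^m)\zeta$. ∎

*Proof of Proposition 1.* Work on $\mathcal E$. If $q=1$, then $\hat T=\bar T=0$, and Lemmas 2 and 4 apply directly. If $b'=0$, the squared error is at most $\sigma^2\le4msq^m\sigma^2/n$, which also suffices.

Otherwise, $\hat X$ and each $\hat y_k(i)$ have Euclidean error at most $\eta$, where
$$
\eta^2=2q^m\ell\sigma^2/b'\le Cq^{2m}\ell s\sigma^2/n .
$$
Fix $i\in A_k$. Since $\nu_k(i)\ge1/(2s)$ and $\rho_k$ includes all anchor columns,
$$
\|y_k(i)-X_{(k)}^\top c_k(i)\|_2\le\sqrt{2sR}.
$$
On the ball $\|c\|_2\le2$, the estimated and true residual norms differ by at most $3\eta$. So $\hat c_k(i)$ has true residual at most $\sqrt{2sR}+6\eta$, and
$$
\|X_{(k)}^\top(\hat c_k(i)-c_k(i))\|_2\le2\sqrt{2sR}+6\eta .
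$$

In the formula for $\hat T$, replace $\hat X$ by $X$. Then replace each $\hat c_k$ by $c_k$, one mode at a time. This yields $|\hat T-\bar T|\le C(\sqrt{sR}+\eta)$ on $\prod_kA_k$. Lemmas 2 and 4, together with $s\le\Gamma(s)$, complete the proof. ∎

## EC.3 Upper Bounds in Theorems 1 and 2

*Proof of Theorem 2(a).* Let $e_s$ be the maximum prediction error on the shortlists of size $s$. We have
$$
\Gamma(s)\le2^{m+1}H(\varepsilon)\max\{\Delta_{s/2+1},\varepsilon\}^2 .
$$
For $s=2$ this is immediate. For $s\ge4$ it follows from Lemma 1 and $\Delta_{s/2}\le\Delta_{s/2+1}$. By Proposition 1 and the choice of $\Lambda$, with probability at least $1-\delta$ all rounds satisfy
$$
e_s\le\frac{\max\{\Delta_{s/2+1},\varepsilon\}}{3\log_2d}.
$$

Fix an optimal combination $x^\star$. The rounds with $\Delta_{s/2+1}>\varepsilon$ come first. Suppose that $x^\star$ is present at the start of one of them. Each $x^\star_k$ then has estimated FLMC at least $V(x^\star)-e_s$. A level whose true FLMC is at most $V(x^\star)-\Delta_{s/2+1}$ has a strictly smaller estimate. At most $s/2$ levels of the factor, including $x^\star_k$, are not of that kind. Hence $x^\star$ survives all these rounds.

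In each later round, a maximizer of $\hat V$ survives. The best surviving payoff therefore falls by at most $2e_s\le\varepsilon/\log_2d$. The total loss is at most $\varepsilon$. ∎

*Proof of Theorem 1(a).* Lemma 1 gives $H(\varepsilon)\le\Gamma/\varepsilon^2$. Apply Theorem 2(a) with $\varepsilon=\sigma\sqrt{\Lambda\Gamma/N}$. The failure event adds at most $2\sigma/N\le2\varepsilon$ to the expected regret. ∎

## EC.4 Lower Bounds in Theorems 1 and 2

**Proposition 2.** *Let $s\in\{2,4,\dots,d\}$ and $0<\beta\le\sigma/2$. Suppose that $N\beta^2\le c\,\sigma^2\Gamma(s)$ for a sufficiently small $c$. Then there are a rank-one $T\in\mathcal C(\mathcal U)$ and costs, which vanish when $s=d$, such that:*

1. *The best combination exceeds every other by at least $\beta/2$, and $\Delta_t\ge\sigma$ for $t>s$.*
2. *Every design misses the best combination with probability at least $1/3$ on some cost-preserving relabeling of $T$.*

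Theorem 1(b) follows by taking $s=d$ and $\beta=\sigma\min\{1/2,\sqrt{c\Gamma/N}\}$. Theorem 2(b) follows by taking the maximizing $s$ and $\beta=2D_s$. We prove the proposition in three steps.

### EC.4.1 The instance

Let $\varphi(u)$ denote term $u$ in (1), and put $p_0=1/(3000m)$. Assume for now that $s\ge1/p_0$. Lemma 1 gives $\varphi(u')\ge(u'/u)^{m-1}\varphi(u)$ for $u'\le u$. We can therefore choose $u$ with
$$
p:=u/s\le p_0,\qquad \varphi(u)\ge(p_0/2)^{m-1}\Gamma(s).
$$
Put $t=pd$ and $\tau_k=1/\min\{u,\mu_k(t)\}$. Then $\varphi(u)=1/(p\prod_k\tau_k)$.

Choose $f_k\in\mathcal U_k$ attaining $\mu_k(t)$. Relabel and normalize it so that $1=f_k(1)\ge|f_k(2)|\ge\cdots\ge|f_k(d)|$. Then halve every coordinate except the first. The resulting vector satisfies $\|f_k\|_{(t)}^2\le\tau_k$.

Set $T=\beta\bigotimes_kf_k$. In each factor, give cost zero to the levels $1+jd/s$ with $0\le j<s$, and cost $\sigma$ to all others. The best combination is $(1,\dots,1)$, and property 1 holds.

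Call the two cost groups *blocks*. Call levels $1,\dots,t$ *hidden* and the others *ordinary*. A fraction $p$ of each nonempty block is hidden. Put $h_k(i)=\max\{f_k(i)^2,\tau_k\}\le1$, which equals $\tau_k$ on ordinary levels.

By monotonicity of $|f_k|$, the hidden levels of the zero-cost block satisfy
$$
\sum f_k(i)^2\le1+(s/d)\,t\tau_k\le2u\tau_k .
$$
Their values $h_k(i)$ therefore sum to at most $3u\tau_k$, and this block has at least $s/2$ ordinary levels. In the other block, if it is nonempty, the corresponding sum is at most $2t\tau_k$, and there are at least $d/4$ ordinary levels. Writing $n(i)$ for the number of ordinary levels in the block of $i$, we obtain
$$
\sum_{i\text{ hidden}}\frac{h_k(i)}{\tau_k\,n(i)}\le14p. \tag{6}
$$

### EC.4.2 A swapping inequality

Symmetrize the design by first relabeling every block uniformly at random. Its error probability on $T$ is then the original design's average error over the relabelings. Treat the recommendation as query $N+1$, with no outcome.

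**Lemma 5.** *Let $i,i'$ be distinct levels in one block of factor $k$. Let $z_j$ be query $j$ with its $k$-th coordinate removed. Suppose that each weight $w_j\ge0$ is a function of $z_1,\dots,z_j$, and that*
$$
w_j\ge\big(T(i,z_j)-T(i',z_j)\big)^2/\sigma^2\qquad(j\le N).
$$
*Let $W_j$ and $W'_j$ be the total weights of the queries up to $j$ that use $i$ and $i'$, respectively. For any stopping time $\vartheta\le N+1$ of the sequence $(z_j)$, the symmetrized design satisfies*
$$
\mathbb E\min\{1,W_\vartheta\}\le35\,\mathbb E\,W'_\vartheta .
$$

*Proof.* Let $\vartheta'$ be the smaller of $\vartheta$ and the first $j$ with $W_j+W_j'\ge1$. Stop the record after query $\vartheta'$ is chosen and before its outcome is seen. Put $Z=\min\{1,W_{\vartheta'}\}$ and $Z'=\min\{1,W'_{\vartheta'}\}$.

Let $\mathbb P$ be the law of this record under $T$. Let $\mathbb Q$ be its law when slice $i$ of $T$ is replaced by a copy of slice $i'$. Under $\mathbb Q$, the tensor, the design and the stopping rule are all symmetric in $i$ and $i'$. Hence $\mathbb E_{\mathbb Q}Z=\mathbb E_{\mathbb Q}Z'=:a$.

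The chain rule for Gaussian observations gives
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\tfrac12\mathbb E_{\mathbb Q}W_{\vartheta'-1}\le a/2 .
$$
For any function $F$ of the record with values in $[0,1]$, the triangle inequality in $L^2$ gives
$$
\big|\sqrt{\mathbb E_{\mathbb P}F}-\sqrt{\mathbb E_{\mathbb Q}F}\big|
\le\big\|\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big\|_2\le\sqrt{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)}.
$$
Thus $\mathbb E_{\mathbb P}Z\le(1+2^{-1/2})^2a$ and $\mathbb E_{\mathbb P}Z'\ge(1-2^{-1/2})^2a$. It follows that $\mathbb E_{\mathbb P}Z\le34\,\mathbb E_{\mathbb P}Z'$.

If $\vartheta'<\vartheta$, then $Z+Z'\ge1$. So in all cases $\min\{1,W_\vartheta\}\le Z+Z'$. Since $Z'\le W'_\vartheta$, the lemma follows. ∎

### EC.4.3 Proof of Proposition 2

For $j\le N$, define
$$
\omega_j=\frac{4\beta^2}{\sigma^2}\prod_lh_l(x_{j,l}),\qquad
v_{k,j}=\frac{4\beta^2}{\sigma^2}\,\tau_k\prod_{l\ne k}h_l(x_{j,l}),\qquad
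\omega_0=\frac{4\beta^2}{\sigma^2}\prod_l\tau_l .
$$
Put $\omega_{N+1}=v_{k,N+1}=1$. Then $v_{k,j}\le\omega_j\le1$. A query $j\le N$ with only ordinary levels has $\omega_j=\omega_0$.

Let $\vartheta_k$ be the first $j$ with $\sum_{j'\le j}v_{k,j'}\ge N\omega_0+1$, or $N+1$ if there is none. This time is a function of the coordinates other than $k$, and $\sum_{j\le\vartheta_k}v_{k,j}\le N\omega_0+2$.

For a hidden level $i$ of factor $k$, use the weights $w_j=v_{k,j}h_k(i)/\tau_k$. Let $W^{k,i}$ be the total weight of the queries up to $\vartheta_k$ that use this level. Lemma 5 applies to every ordinary $i'$ in the same block, because $(f_k(i)-f_k(i'))^2\le4h_k(i)$. Averaging over $i'$ gives
$$
\mathbb E\min\{1,W^{k,i}\}\le35\,\frac{h_k(i)}{\tau_k\,n(i)}\,(N\omega_0+2). \tag{7}
$$

Suppose that the recommendation contains a hidden level. Let $j_0\le N+1$ be the first time at which the sum of $\omega_j$, over queries containing a hidden level, reaches $1$. For $j<j_0$,
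$$
\sum_{j'\le j}v_{k,j'}\le\sum_{j'\le j}\omega_{j'}<N\omega_0+1,
$$
so $\vartheta_k\ge j_0$ for every $k$. Each query up to $j_0$ that contains a hidden level thus adds at least $\omega_j$ to some $W^{k,i}$. Hence $\sum_{k,i}\min\{1,W^{k,i}\}\ge1$.

By (6) and (7),
$$
\mathbb P(\hat x\text{ contains a hidden level})\le490\,m\,p\,(N\omega_0+2).
$$
For sufficiently small $c$, we have $pN\omega_0=4N\beta^2/(\sigma^2\varphi(u))\le p_0$. The probability is then at most $1470mp_0<1/2$. The best combination consists of hidden levels, so property 2 holds.

It remains to treat $s<1/p_0$, where $\Gamma(s)\le s^m\le C$. Build $T$ and the costs as before, with $u=1$. Compare $T$ with the tensor obtained by swapping level $1$ and another zero-cost level of the first factor. The two laws have divergence at most $2N\beta^2/\sigma^2$. For sufficiently small $c$, Pinsker's inequality bounds their total variation distance by $1/3$. Their best combinations differ, so the design fails on one of them with probability at least $1/3$. ∎

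## EC.5 Proof of Theorem 3

Let $k$ attain the maximum in $\Gamma_{\rm screen}$. For each $l$, choose $f_l\in\mathcal U_l$ attaining $\mu_l(d)$. Relabel, normalize and halve it as in Section EC.4.1, so that $d^{-1}\|f_l\|_2^2\le1/\mu_l(d)$. Set
$$
T=\beta\bigotimes_lf_l,\qquad \beta=\frac\sigma6\min\{1,\sqrt{\Gamma_{\rm screen}/N}\}.
$$

Symmetrize the design over all relabelings. Each query in its first batch is then uniform on $[d]^m$. Let $\mathbb P_i$ be the law of the first batch and the kept levels when levels $1$ and $i$ of factor $k$ are swapped in $T$. A query uses one of these levels with probability at most $2/d$, so
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\le N\cdot\frac2d\cdot\frac{4\beta^2}{2\sigma^2}\prod_{l\ne k}\frac1{\mu_l(d)}
=\frac{4N\beta^2}{\sigma^2\Gamma_{\rm screen}}\le\frac19 .
$$
Symmetry and Pinsker's inequality give
$$
\mathbb P_1(1\text{ is kept})=\mathbb P_i(i\text{ is kept})\le\mathbb P_1(i\text{ is kept})+\tfrac14 .
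$$
At most half of the levels are kept, so averaging over $i$ bounds the left side by $3/4$. Discarding level $1$ costs at least $\beta/2$. The expected regret is therefore at least $\beta/8$ on some relabeling of $T$. ∎
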